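\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\emp}{\hat P}
\newcommand{\KL}{D_{\mathrm{KL}}}

\newtheorem*{informaltheorem}{Theorem (informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Equilibrium Convergence\\ in Large Position-Optimization Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a position-optimization game, $n$ agents pick positions and the agent nearest to a random target wins.
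Suppose the best position for the target is almost surely unique, and that its law $P$ has finite support $\X^*$ and smallest atom $p_0$.
Frongillo, Hsu, Monroe, and Thilagar showed that, for large $n$, all pure and symmetric mixed equilibria lie on $\X^*$ and are within $O(1/n)$ of $P$.
We give a short proof from Jensen's inequality and a coupling: in a symmetric equilibrium, the winning position is itself a sample from the equilibrium strategy.
The proof also gives more.
For $n>\frac{2}{p_0}\log\frac{2}{p_0}$, every symmetric mixed equilibrium is within $e^{1-np_0}<1/n$ of $P$ in total variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose $n$ agents simultaneously pick positions in a set $\X$.
A target is then drawn from a distribution $Q$, and a unit prize goes to the nearest agent, with ties settled by lottery.
\citet{FHMT} call this a \emph{position-optimization game}.
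The best position for a given target is its \emph{pseudo-target}.
Write $\X^*$ for the set of pseudo-targets and $P$ for the law of the pseudo-target under $Q$.
Their main theorem says that heavy competition makes the agents reproduce $P$.

\begin{informaltheorem}
Let the pseudo-target be almost surely unique, let $\X^*$ be finite, and let $n$ be large.
Then pure equilibria and symmetric mixed equilibria use only positions in $\X^*$.
The empirical distribution of a pure equilibrium, and the common strategy of a symmetric mixed one, differ from $P$ by $O(1/n)$.
\end{informaltheorem}

Most of the original proof concerns the mixed case, which rests on seven lemmas and three propositions \citep[Appendix~C.2]{FHMT}.
It splits the payoff of a position into three events and evaluates a binomial sum.
It then traps each equilibrium probability between the inverses of two rational functions.
This calls for monotonicity arguments, the implicit function theorem, and separate cases for heavy pseudo-targets.

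The proof given here never computes a mixed payoff.
By Jensen's inequality, a pseudo-target $x$ is a profitable deviation from a symmetric profile unless it attracts at least $nP(x)-1$ opponents on average.
So in equilibrium the realized pseudo-target is almost always occupied, and when it is, it is the winning position.
But the pseudo-target has law $P$, while the winning position, by indifference, has the law of the equilibrium strategy.
The two laws must therefore be close.
The same use of Jensen's inequality handles pure equilibria.

The table compares the formal statements behind the informal theorem.
Here $K=|\X^*|$, the smallest atom of $P$ is $p_0>0$, and $c$ is any number with $n\ge 1/c>2/p_0$.
Each entry on the right implies the one on its left.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{lll}
\hline
 & \citet{FHMT} & This paper\\
\hline
Pure: occupy exactly $\X^*$ & $n>1/p_0$ (Thm.~1) & same (Thm.~\ref{thm:pure})\\
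Pure: KL divergence from $P$ & $\log(1+1/\lfloor cn\rfloor)$ (Thm.~3) & $\log(1+\frac{K-1}{n})$ (Thm.~\ref{thm:kl})\\
Symmetric mixed: lie on $\X^*$ & $n>\max\{43,\frac{32}{p_0}\log\frac1{p_0}\}$ (Thm.~5) & $n>\frac{2}{p_0}\log\frac{2}{p_0}$ (Thm.~\ref{thm:mixed})\\
Symmetric mixed: error for such $n$ & $1/n$ at each point (Thm.~5) & $e^{1-np_0}$ on each set (Thm.~\ref{thm:mixed})\\
\hline
\end{tabular}
\end{center}

We also prove that both kinds of equilibria exist for large $n$ (Theorem~\ref{thm:pure-existence} and Corollary~\ref{cor:existence}).
Nash's theorem for finite games is used for mixed existence. The results in the table need no outside theorem.

\subsection{Motivating examples}\label{sec:examples}

Two of the settings treated by \citet{FHMT} are useful to keep in mind.
\begin{enumerate}
\item \emph{Forecasting competitions.}
Each agent reports a vector in $[0,1]^m$, an outcome in $\{0,1\}^m$ is drawn, and the report nearest in Euclidean distance wins.
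The pseudo-target is the outcome itself.
\item \emph{Hotelling games.}
Each agent opens a shop, and a random consumer visits the nearest one.
The pseudo-target is the consumer's favorite site, assumed almost surely unique.
The set $\X^*$ is finite if there are finitely many sites or finitely many consumers.
\end{enumerate}

\subsection{Related work}

Limit theorems of this type go back to \citet{OP}, who treat the Hotelling game on an interval under smoothness assumptions.
For finitely many locations, \citet{NS16} prove existence and convergence of pure equilibria, and \citet{NS17} prove convergence of symmetric mixed equilibria.
\citet{LBG} study forecasting with a continuum of agents.

The closest work is \citet{FHMT}, which contains the only earlier proof we know of the general theorem with rates.
We take from it the model and three ideas: compare deviations with the average payoff $1/n$, let the worst-off agent deviate, and rule out positions outside $\X^*$ by showing that pseudo-targets are rarely vacant.
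Our pure case is a condensed form of their argument.
In particular, our pure equilibrium is their greedy allocation, described as a Jefferson--D'Hondt apportionment \citep{BY} so that no induction is needed.

The identity between a symmetric equilibrium and the law of the winning position is also known.
It is an instance of the fact that symmetric equilibria are fixed points of replicator dynamics \citep{HS}, and \citet[\S2 and \S7]{TNUK} discuss it in this form for plurality elections.
The contribution here is to couple the winning position with the pseudo-target.
Together with Jensen's inequality, this replaces all of the analysis in the original mixed-strategy proof.

\section{Setting}\label{sec:setting}

Fix a set $\X$ of positions, a set $\Y$ of targets with a probability distribution $Q$, and a proximity function $d:\X\times\Y\to[0,\infty]$.
So that payoffs are defined, $d$ and the singletons of $\X$ are assumed measurable.
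Logarithms are natural.

\begin{condition}\label{cond}
There is a finite set $\X^*\subseteq\X$ such that, for $Q$-almost every $y$, the function $d(\cdot,y)$ has a unique minimizer $x^*(y)$ over $\X$, and $x^*(y)\in\X^*$.
\end{condition}

Condition~\ref{cond} is in force throughout.
For $Y\sim Q$, put $T=x^*(Y)$, let $P$ be the law of $T$, and write $p_x=P(\{x\})$.
Discard from $\X^*$ any point with $p_x=0$, and set
\[
K=|\X^*|,\qquad p_0=\min_{x\in\X^*}p_x\in(0,1/K].
\]
The thresholds of \citet{FHMT} are finite only when there is no point to discard, so this convention loses nothing.

\begin{definition}
In the \emph{position-optimization game}, each agent $i\in[n]$ selects a distribution $\sigma_i$ on $\X$.
The positions $X_i\sim\sigma_i$ and the target $Y\sim Q$ are drawn independently.
The \emph{winner} is chosen uniformly among the agents $j$ who minimize $d(X_j,Y)$.
The utility $u_i$ is the probability that $i$ wins.
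\end{definition}

Thus $u_i$ is the expected $Q$-mass that $i$ captures when ties are split evenly.
A profile is an \emph{equilibrium} if no agent can raise their utility by changing strategy.
It is \emph{pure} if each $\sigma_i$ is a point mass, \emph{symmetric} if all $\sigma_i$ are equal, and \emph{extreme} if $\sigma_i(\X^*)=1$ for all $i$.

\section{Pure Nash Equilibria}\label{sec:pure}

For a pure profile, let $k_x$ be the number of agents on $x$.
The profile \emph{covers} $\X^*$ if $k_x\ge1$ for every $x\in\X^*$.

\subsection{Initial observations}

The two statements here apply to mixed profiles as well as pure ones.
The first is immediate from the definitions.

\begin{observation}\label{obs:basic}
The utilities sum to $1$.
Almost surely, if some agent is on $T$, then the winner is chosen uniformly among the agents on $T$.
\end{observation}

\begin{lemma}\label{lem:jensen}
In any equilibrium, for every agent $i$ and every $x\in\X^*$,
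\begin{equation}\label{eq:key}
p_x\le u_i\Bigl(1+\sum_{j\ne i}\sigma_j(x)\Bigr).
\end{equation}
Consequently $\sum_{j=1}^n\sigma_j(x)\ge np_x-1$ and $u_i\ge 1/(n+K-1)$.
\end{lemma}

\begin{proof}
Let $N$ count the agents other than $i$ on $x$. It is independent of $T$.
Moving to $x$ cannot help agent $i$, so Observation~\ref{obs:basic} and Jensen's inequality give
\[
u_i\ \ge\ p_x\,\E\Bigl[\frac1{1+N}\Bigr]\ \ge\ \frac{p_x}{1+\E N}.
\]
This is \eqref{eq:key}.
For the first consequence, apply it to an agent with $u_i\le1/n$.
For the second, sum it over $x\in\X^*$ to get $1\le u_i(K+n-1)$.
\end{proof}

\subsection{Characterization and existence}

\begin{theorem}\label{thm:pure}
If $n>1/p_0$, every pure equilibrium is extreme, covers $\X^*$, and satisfies
\begin{equation}\label{eq:counts}
np_x-1\ \le\ k_x\ \le\ (n+K-1)\,p_x\qquad\text{for all }x\in\X^*.
\end{equation}
In particular, if $n>2/p_0$, then $k_x\ge2$ for all $x\in\X^*$.
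\end{theorem}

\begin{proof}
Lemma~\ref{lem:jensen} gives $k_x\ge np_x-1>0$, so $\X^*$ is covered.
By Observation~\ref{obs:basic}, an agent outside $\X^*$ then earns $0$, and an agent on $x\in\X^*$ earns $p_x/k_x$.
Since everyone earns at least $1/(n+K-1)$, nobody is outside $\X^*$ and the upper bound holds.
\end{proof}

\begin{theorem}\label{thm:pure-existence}
If $n\ge2/p_0$, there is an extreme pure equilibrium with $k_x\ge2$ for all $x\in\X^*$.
\end{theorem}

\begin{proof}
Consider the quotients $p_x/j$, one for each $x\in\X^*$ and integer $j\ge1$.
Select the $n$ largest, breaking ties arbitrarily.
For each $x$, the selected indices form an initial segment $1,\dots,k_x$. Place $k_x$ agents on $x$.
Only $\sum_x\lfloor np_x\rfloor\le n$ quotients are at least $1/n$, so all of these are selected, and $k_x\ge\lfloor np_x\rfloor\ge2$.

Hence $\X^*$ stays covered after any single deviation.
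An agent on $x$ earns the selected quotient $p_x/k_x$.
A move to $z\ne x$ earns the unselected quotient $p_z/(k_z+1)$ if $z\in\X^*$, and $0$ otherwise.
Neither is an improvement.
\end{proof}

\subsection{Convergence and rates}

Let $\emp(x)=k_x/n$ be the empirical distribution of a pure profile.

\begin{theorem}\label{thm:kl}
If $n>1/p_0$, every pure equilibrium satisfies
\[
-\frac1n\le\emp(x)-p_x\le\frac{(K-1)p_x}{n}\quad(x\in\X^*),
\qquad
\KL(\emp\,\|\,P)\le\log\Bigl(1+\frac{K-1}{n}\Bigr).
\]
In particular, $\KL(\emp\,\|\,P)\le\log\frac{\lfloor cn\rfloor+1}{\lfloor cn\rfloor}$ whenever $n\ge1/c>2/p_0$.
\end{theorem}

\begin{proof}
The pointwise bounds are \eqref{eq:counts} divided by $n$.
The divergence is an average of the numbers $\log(\emp(x)/p_x)$, each of which is at most $\log(1+(K-1)/n)$.
Finally, $K\le1/p_0<1/c$ gives $(K-1)/n\le1/(cn)\le1/\lfloor cn\rfloor$.
\end{proof}

\section{Symmetric Mixed Equilibria}\label{sec:mixed}

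Now let all agents use the same strategy $\sigma$, and write $\sigma_x=\sigma(\{x\})$.
Let $u(z)$ be the utility of playing $z\in\X$ against $n-1$ opponents who use $\sigma$.

\subsection{Initial observations}

By symmetry, each agent earns $\int u\,d\sigma=1/n$.
So $\sigma$ is an equilibrium exactly when $u\le1/n$ everywhere, and in that case $u=1/n$ holds $\sigma$-almost everywhere.
Let $W$ be the position of the winner.
Each of the $n$ agents plays $x$ and wins with probability $\sigma_xu(x)$, which yields the following.

\begin{observation}\label{obs:winner}
In a symmetric equilibrium, $\sigma(\{z:u(z)<1/n\})=0$, and for every $x\in\X$,
\[
\Pr[W=x]=n\,\sigma_x\,u(x)=\sigma_x.
\]
\end{observation}

\subsection{Convergence and rates}

\begin{theorem}\label{thm:mixed}
Suppose $np_0>1+\log n$.
Then every symmetric mixed equilibrium $\sigma$ is extreme, and
\[
|\sigma(A)-P(A)|\ \le\ e^{1-np_0}\ <\ \frac1n\qquad\text{for all }A\subseteq\X^*.
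\]
The hypothesis holds if $n>\frac2{p_0}\log\frac2{p_0}$, and in particular if $n>\max\{43,\frac{32}{p_0}\log\frac1{p_0}\}$.
\end{theorem}

\begin{proof}
Inequality~\eqref{eq:key} with $u_i=1/n$ reads $(n-1)\sigma_x\ge np_x-1$.
Let $M$ be the event that none of the agents $2,\dots,n$ is on $T$. Then
\begin{equation}\label{eq:miss}
\Pr[M]=\sum_{x\in\X^*}p_x(1-\sigma_x)^{n-1}\le\sum_{x\in\X^*}p_x\,e^{-(n-1)\sigma_x}\le e^{1-np_0}<\frac1n.
\end{equation}
Outside $M$, the winner is almost surely on $T$, whatever agent $1$ does.
This has two consequences.
First, if agent $1$ plays $z\notin\X^*$, they earn $u(z)\le\Pr[M]<1/n$, so $\sigma$ is extreme by Observation~\ref{obs:winner}.
Second, if agent $1$ plays $\sigma$, the same observation gives
\[
|\sigma(A)-P(A)|=\bigl|\Pr[W\in A]-\Pr[T\in A]\bigr|\le\Pr[W\ne T]\le\Pr[M]\le e^{1-np_0}.
\]

It remains to compare the thresholds.
Taking $t=np_0/2$ in $1+\log t\le t$ gives $1+\log n\le np_0/2+\log(2/p_0)$, which is less than $np_0$ when $n>\frac2{p_0}\log\frac2{p_0}$.
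If $p_0=1$, this threshold is below $43$.
Otherwise $p_0\le1/2$, and it is at most $\frac4{p_0}\log\frac1{p_0}$.
\end{proof}

This completes the proof of the main theorem.
The estimate \eqref{eq:miss} also gives existence, with no topological assumption on $\X$.
We use Theorem~2 of \citet{Nash} in the following form: a finite game that is symmetric under all permutations of the players has an equilibrium in which all players use the same mixed strategy.

\begin{corollary}\label{cor:existence}
If $np_0>1+\log n$, a symmetric mixed equilibrium exists.
\end{corollary}

\begin{proof}
Restricting the positions to $\X^*$ gives a finite position-optimization game with the same $T$ and $P$.
It has a symmetric equilibrium $\sigma$ by Nash's theorem, and $\sigma$ satisfies \eqref{eq:miss}.
In the full game, therefore, $u\le1/n$ on $\X^*$ and $u\le\Pr[M]<1/n$ elsewhere.
\end{proof}

The order $\frac1{p_0}\log\frac1{p_0}$ of the threshold cannot be lowered in general.
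The example is given in Appendix~\ref{app:star}.

\begin{proposition}\label{prop:star}
For integers $K\ge3$ and $K\le n\le1+(K-1)\log K$, there is a finite $n$-agent game with $p_0=1/K$ in which no symmetric mixed equilibrium is extreme.
\end{proposition}

\section{Applications}

Our theorems assume nothing beyond the original model, so they apply to both settings of \S\ref{sec:examples}.
For forecasting, Theorem~\ref{thm:mixed} and Corollary~\ref{cor:existence} take the following form.

\begin{corollary}[Forecasting]
Suppose every outcome in $\{0,1\}^m$ has positive probability under $Q$, the smallest being $p_0$, and that $np_0>1+\log n$.
Then symmetric mixed equilibria exist.
Each uses only reports in $\{0,1\}^m$ and is within $e^{1-np_0}$ of $Q$ in total variation.
\end{corollary}

For three independent fair coins, this applies from $n=37$ on.
The original theorem applies from $n=533$ on, where its error bound is $1/533$ and the bound above is less than $10^{-28}$.

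\section{Discussion}\label{sec:discussion}

In the symmetric case, a single quantity controls both the payoff outside $\X^*$ and the distance from $P$.
It is the probability that an agent's opponents all miss the realized pseudo-target.
Pure equilibria cannot in general match the resulting exponential rate, because $\emp$ takes values in multiples of $1/n$.

\paragraph{Asymmetric equilibria.}
Lemma~\ref{lem:jensen} assumes neither purity nor symmetry.
As a result, the informal theorem extends to all equilibria; see Appendix~\ref{app:all} for the proof.

\begin{proposition}\label{prop:all}
If $np_0>2+\log(n+K-1)$, every equilibrium is extreme, and its average strategy $\bar\sigma=\frac1n\sum_j\sigma_j$ satisfies $-\frac1n\le\bar\sigma(x)-p_x\le\frac{K-1}n$ for all $x\in\X^*$.
\end{proposition}

\paragraph{Existence for small $n$.}
Separately from their main theorem, \citet[Theorem~4]{FHMT} state that a symmetric mixed equilibrium exists for every $n>1$ if $\X$ is finite or compact Hausdorff.
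The finite case follows from Nash's theorem.
We neither use nor reprove the compact case for small $n$, and it needs some hypothesis linking $d$ to the topology.

To see this, take $n=2$, let $Q$ be uniform on $\{1,2,3\}$, and let $\X=\{a_1,a_2,a_3,b_1,b_2,\dots\}$, made compact by letting $b_t\to a_1$.
Put $d(b_t,y)=1/t$, and let $d(a_j,y)$ be $0$ if $y=j$ and $2$ otherwise.
Then $b_t$ earns $2/3$ against each $a_j$, and $1$ against each $b_s$ with $s<t$.
So $\liminf_t u(b_t)\ge2/3>1/2$ against any $\sigma$, and no symmetric equilibrium exists.
Corollary~\ref{cor:existence} shows that this cannot happen once $np_0>1+\log n$.

\begin{thebibliography}{9}

\bibitem[Balinski and Young(1982)]{BY}
M.~L. Balinski and H.~P. Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
Yale University Press, 1982.

\bibitem[Frongillo et~al.(2026)]{FHMT}
R.~Frongillo, M.~Hsu, M.~Monroe, and A.~Thilagar.
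Equilibria in large position-optimization games.
arXiv:2602.15225, 2026.

\bibitem[Hofbauer and Sigmund(1998)]{HS}
J.~Hofbauer and K.~Sigmund.
\emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

\bibitem[Laster et~al.(1999)]{LBG}
D.~Laster, P.~Bennett, and I.~S. Geoum.
Rational bias in macroeconomic forecasts.
\emph{Quarterly Journal of Economics}, 114(1):293--318, 1999.

\bibitem[Nash(1951)]{Nash}
J.~Nash.
Non-cooperative games.
\emph{Annals of Mathematics}, 54(2):286--295, 1951.

\bibitem[N\'u\~nez and Scarsini(2016)]{NS16}
M.~N\'u\~nez and M.~Scarsini.
Competing over a finite number of locations.
\emph{Economic Theory Bulletin}, 4(2):125--136, 2016.

\bibitem[N\'u\~nez and Scarsini(2017)]{NS17}
M.~N\'u\~nez and M.~Scarsini.
Large spatial competition.
In \emph{Spatial Interaction Models}. Springer, 2017.

\bibitem[Osborne and Pitchik(1986)]{OP}
M.~J. Osborne and C.~Pitchik.
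The nature of equilibrium in a location model.
\emph{International Economic Review}, 27(1):223--237, 1986.

\bibitem[Tomlinson et~al.(2024)]{TNUK}
K.~Tomlinson, T.~Namjoshi, J.~Ugander, and J.~Kleinberg.
Replicating electoral success.
arXiv:2402.17109, 2024.

\end{thebibliography}

\appendix

\section{Proofs omitted from \S\ref{sec:mixed} and \S\ref{sec:discussion}}

Neither proposition is used in the proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:star}}\label{app:star}

\begin{proof}
Let $\X$ be the vertex set of a star with $K$ leaves, let $Q$ be uniform on the leaves, and let $d$ be graph distance.
Then $\X^*$ is the set of leaves and $p_0=1/K$.
Against an extreme $\sigma$, an agent at the center wins exactly when no opponent is on $T$.
By convexity and the inequality $(1-1/K)^{K-1}>1/e$, that agent earns
\[
\frac1K\sum_{x\in\X^*}(1-\sigma_x)^{n-1}\ \ge\ \Bigl(1-\frac1K\Bigr)^{n-1}\ >\ e^{-(n-1)/(K-1)}\ \ge\ \frac1K\ \ge\ \frac1n.
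\]
So $\sigma$ is not an equilibrium.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

\begin{proof}
Lemma~\ref{lem:jensen} gives $\bar\sigma(x)\ge p_x-1/n$ for each $x\in\X^*$.
Summing this over the other $K-1$ pseudo-targets gives $\bar\sigma(x)\le p_x+(K-1)/n$.

Fix an agent $i$.
Since $\sum_{j\ne i}\sigma_j(x)\ge np_x-2$, the other agents all miss $T$ with probability
\[
\sum_{x\in\X^*}p_x\prod_{j\ne i}\bigl(1-\sigma_j(x)\bigr)\ \le\ e^{2-np_0}\ <\ \frac1{n+K-1}\ \le\ u_i.
\]
Every position outside $\X^*$ therefore earns agent $i$ less than $u_i$.
As $\sigma_i$ is a best response, $\sigma_i(\X^*)=1$.
\end{proof}

\end{document}
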